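# Beating 1 − 1/e for Separable Assignment with a Constant Number of Matroid and Knapsack Constraints per Bin

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *separable assignment problem* (SAP), each bin $i$ has its own family of feasible sets of items, item $j$ is worth $f_{ij}$ in bin $i$, and we seek an assignment of maximum value. Fleischer, Goemans, Mirrokni and Sviridenko turned a $\beta$-approximation for a single bin into a $(1-\frac1e)\beta$-approximation for SAP. This was later improved to essentially $1-e^{-\beta}$. For unrestricted bins, $1-\frac1e$ is hard to beat even when $\beta=1$.

We show that these bounds can be beaten whenever each bin is defined by at most $p$ matroid and knapsack constraints. For such bins, a $\beta$-approximation for a single bin yields a randomized polynomial-time algorithm with expected ratio
$$1-e^{-\beta}+(\beta/2p)^{O(p^2)}.$$
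The constraints need only be valid on the union of two feasible sets at a time, so matchings in general graphs are also covered. In particular, the ratio exceeds $1-\frac1e$ by a small absolute constant when each bin holds a matching or a common independent set of two matroids, with or without one budget. The gain does not depend on the number of bins or on how many items a bin can hold.

## 1 Introduction

An instance of SAP has a set $U$ of bins, a set $H$ of items, and values $f_{ij}\ge0$. Bin $i$ has a family $\mathcal I_i\subseteq2^H$ of feasible sets, closed under taking subsets. We choose disjoint feasible sets, one per bin, of maximum total value. The *single-bin subproblem* asks for a member of $\mathcal I_i$ of maximum weight under given nonnegative weights. The following special cases motivate our work.

*Matching bins:* Each bin has its own graph, whose edges are items, and accepts any matching. An example is the assignment of transfers to time slots, where a port serves one transfer per slot and the value of a transfer depends on the slot.

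*Matroid intersection bins:* Each bin has its own matroids and accepts their common independent sets.

*Budgeted bins:* A bin also has one or more knapsack constraints. With one knapsack constraint per bin and nothing else, this is the maximum generalized assignment problem (GAP).

**Our Results.** We measure a bin by its *exchange order*, defined below. A bin given by $p$ matroid and knapsack constraints has exchange order at most $p$. A matching bin has exchange order at most 2. We prove the following.

1. If all bins have exchange order at most $p$, a $\beta$-approximation for the single-bin subproblem gives a randomized algorithm with expected ratio $1-e^{-\beta}+(\beta/2p)^{O(p^2)}$, relative to the configuration LP (Theorem 2.2).
2. The ratio therefore exceeds $1-\frac1e$ by a constant for bins that hold $b$-matchings, stable sets of claw-free graphs, or matchings or common independent sets of two matroids under at most one budget. The same holds for one matroid with a fixed number of budgets (Theorem 2.3).

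The constants are very small, and we have not optimized them. We make no new claim about the ratio for GAP itself.

The rounding draws two feasible sets for each bin. A bin may drop those items of its first set that other bins hold, and use the room for items of its second set. One such pass need not help, because the room may appear only for items that are already covered. We insert these duplicates anyway. They make items of other bins redundant, and we show that a second pass then finds room for uncovered items.

**Previous Work.** Fleischer et al. [9] introduced SAP and obtained the ratio $(1-\frac1e)\beta$ by rounding the configuration LP independently for each bin. They proved that $1-\frac1e$ cannot be beaten for $\beta=1$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, so some restriction on the bins is necessary. Calinescu, Chekuri, Pál and Vondrák [3] obtained $1-e^{-\beta}-\epsilon$ for every $\epsilon>0$. Ganz Rozenman, Kulik, Schwartz and Singh [10] recently gave a faster algorithm with this guarantee.

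The closest work is that of Feige and Vondrák [6, 7], who beat $1-\frac1e$ by a small constant for GAP and for submodular welfare with demand queries. Wu and Liu [13] recently improved the latter constant. The maximum weight of a matching within a set of edges is not a submodular function, so those results do not cover matching or matroid intersection bins. To our knowledge, $1-\frac1e$ was the best ratio known for both.

We borrow several ideas. Drawing two sets per bin, splitting the bins into random groups, and treating large marginals separately come from [6, 7]. Refilling a first draw from a second is also central to [13]. Testing an element against a sparse random set is standard in contention resolution [5]. Fixing one random group of variables and letting the others respond is used in [1]. Exchange order is modelled on the $k$-exchange systems of [8].

**Exchange Order.** For two feasible sets $S,S'$, let $S\sqcup S'$ be their disjoint union, in which a common item has two copies. We call the elements of $S$ *hosts* and those of $S'$ *guests*. A *knapsack constraint* has the form $\sum_{j\in T}s_j\le1$ with $s_j\ge0$. Matroids are given by independence oracles.

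A family has *exchange order at most* $p$ if, for any two of its members $S,S'$, we can construct in polynomial time $p$ matroid or knapsack constraints on $S\sqcup S'$ such that:

- each of $S$ and $S'$ satisfies all $p$ constraints;
- if a subset of $S\sqcup S'$ satisfies all $p$ constraints, its items form a member of the family.

## 2 LP-Based Approximation Algorithms

**Formulation.** For $0<\beta\le1$, consider the linear program
$$
\begin{array}{lll}
\max & W=\sum_{i,j}f_{ij}y_{ij} & \\
\text{s.t.} & y_{ij}=\sum_{S\in\mathcal I_i:\,j\in S}x_i(S) & \forall i\in U,\ j\in H\\
& \sum_i y_{ij}\le\beta & \forall j\in H\\
& \sum_{S\in\mathcal I_i}x_i(S)=1,\quad x_i\ge0 & \forall i\in U.
\end{array}\tag{2.1}
$$
For $\beta=1$ this is the configuration LP of [9]. Its optimum, denoted $\mathrm{LP}$, is an upper bound on the value of every assignment.

**Rounding the Fractional Solution.** Fix an explicitly given solution of (2.1) with $W>0$. Define
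$$w_j=\frac1\beta\sum_if_{ij}y_{ij},\qquad Y_j=\sum_iy_{ij},\qquad Q_j=\sum_iy_{ij}^2 .$$
Delete the items with $w_j=0$, and scale the values so that $w(H)=W/\beta=1$. Fix an order $\prec$ of the items by non-increasing weight. Let $w^*(S)$ be the largest weight in $S$, with $w^*(\emptyset)=0$.

Throughout, the *first set* $S_i$ and the *second set* $S'_i$ of bin $i$ are drawn from $x_i$, and all draws are independent. Put
$$\Delta=\sum_j\Big(w_j(\beta-Y_j)+\sum_iy_{ij}|f_{ij}-w_j|\Big),\qquad Q=\sum_jw_jQ_j,$$
$$\mu=\sum_i\mathbf E\,w^*(S_i),\qquad \Phi=\sum_jw_j(1-e^{-Y_j}).$$
Note that $\mu\le\sum_i\mathbf E\,w(S_i)\le1$. We use the constants
$$N=p^2+p+1,\quad \lambda=\frac\beta N,\quad \alpha=\frac{\lambda^2}{10^5p^3},\quad a=\frac{\lambda\alpha^{3p}}4,\quad \zeta=\frac a{16p},\quad \gamma=\frac\lambda{256}\Big(\frac{a^2\alpha}8\Big)^p .$$
They satisfy $\lambda\le\frac13$, $\gamma\le\zeta\le\alpha^2$ and $\gamma\le a\alpha$.

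**THEOREM 2.1.** *There is an absolute constant $C$ such that the following holds with $\epsilon=(\beta/2p)^{Cp^2}$. If all bins have exchange order at most $p$, any solution of (2.1) can be rounded in polynomial time to an assignment of expected value at least $(1-e^{-\beta}+2\epsilon)W/\beta$.*

*Proof.* We apply Lemmas 2.1–2.3 below. Let $\epsilon_1=2^{-15}(\gamma/4p)^4$ and $\theta=(\epsilon_1/6)^2$. If $\Delta+Q\ge\theta$, Lemma 2.1 gains $\beta\theta/24$ over $1-e^{-\beta}$. So assume $\Delta+Q<\theta$.

Given feasible sets $T_i\subseteq S_i\cup S'_i$, assign each item of $\bigcup_iT_i$ to one bin that holds it. The value is at least
$$w\Big(\bigcup_iT_i\Big)-\sum_i\sum_{j\in S_i\cup S'_i}|f_{ij}-w_j|.$$
The double sum has expectation at most $2\Delta$, and $\Phi\ge1-e^{-\beta}-\Delta$. Thus any gain in covered weight over $\Phi$ is a gain in value over $1-e^{-\beta}$, up to a loss of $3\theta$.

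If $\mu\ge\gamma/4p$, Lemma 2.2 gains at least $2\epsilon_1-3\sqrt\theta-3\theta\ge\epsilon_1$. Otherwise Lemma 2.3 applies, because
$$\sqrt Q+\Delta\le\frac{\epsilon_1}3\le\frac{\gamma^2}{16p^2}\le\frac{\gamma\zeta}{4(N+1)}.$$
It gains at least $\gamma/2-3\theta\ge\epsilon_1$. In every case the gain is at least $\beta\theta/24=(\beta/2p)^{O(p^2)}$. ∎

**LEMMA 2.1.** *Assign each item $j\in\bigcup_iS_i$ to the bin with the largest $f_{ij}$ among those with $j\in S_i$. The expected value is at least $1-e^{-\beta}+\frac\beta{24}(\Delta+Q)$.*

*Proof.* Fix $j$ and $\tau>0$. Let $Y$ and $u$ be the sums of $y_{ij}$ and of $y_{ij}^2$ over the bins with $f_{ij}\ge\tau$. Item $j$ receives value at least $\tau$ with probability at least
$$1-e^{-Y-u/2}\ \ge\ 1-e^{-Y}+\frac u8\ \ge\ \frac{1-e^{-\beta}}\beta Y+\frac{Y(\beta-Y)}6+\frac u8 .$$
The last step uses that the second derivative of $1-e^{-Y}$ is at most $-1/3$ on $[0,1]$.

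Let $f,f'$ be independent random variables, each equal to $f_{ij}$ with probability $y_{ij}/\beta$ and to 0 with the remaining probability. Their mean is $w_j$, and
$$\int_0^\infty Y(\beta-Y)\,d\tau=\frac{\beta^2}2\mathbf E|f-f'|\ge\frac{\beta^2}2\mathbf E|f-w_j|.$$
Summed over $j$, the right side is $\beta\Delta/2$. The expected value is therefore at least $1-e^{-\beta}+\beta\Delta/12+\frac18\sum_{i,j}f_{ij}y_{ij}^2$. The lemma follows from $Q\le\Delta+\sum_{i,j}f_{ij}y_{ij}^2$. ∎

The other two lemmas are proved in Section 3.

**LEMMA 2.2.** *In polynomial time we can choose $T_i\in\{S_i,S'_i\}$ so that $\mathbf E\,w(\bigcup_iT_i)\ge\Phi+2^{-14}\mu^4-3\sqrt Q$.*

**LEMMA 2.3.** *Suppose that all bins have exchange order at most $p$, that $\mu\le\gamma/4p$, and that $\sqrt Q+\Delta\le\gamma\zeta/(4(N+1))$. In polynomial time we can choose feasible sets $T_i\subseteq S_i\cup S'_i$ so that $\mathbf E\,w(\bigcup_iT_i)\ge\Phi+\gamma/2$.*

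**Solving the LP.** The next lemma is the approximate-separation argument of [4, 9], with item capacity $\beta$ in place of 1. The single-bin algorithm is assumed to be deterministic.

**LEMMA 2.4.** *Given a polynomial-time $\beta$-approximation for the single-bin subproblem and $\delta>0$, we can find in polynomial time a solution of (2.1) with $W\ge(1-\delta)\beta\,\mathrm{LP}$.*

*Proof.* The dual of (2.1) minimizes $\sum_iq_i+\beta\sum_j\sigma_j$ over $q,\sigma\ge0$, subject to $q_i\ge\sum_{j\in S}(f_{ij}-\sigma_j)$ for all $i$ and $S\in\mathcal I_i$. Add the requirement that the objective be at most $v$, and run the ellipsoid method. To separate, run the single-bin algorithm with weights $\max(0,f_{ij}-\sigma_j)$ and discard items of weight zero.

If a point is accepted, then $(q/\beta,\sigma)$ is feasible for the dual of the configuration LP, so $\mathrm{LP}\le v/\beta$. Otherwise, the polynomially many constraints generated certify infeasibility. By duality, (2.1) restricted to the corresponding sets and the empty sets then has value at least $v$. Binary search on $v$ completes the proof. ∎

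Taking $\delta=\epsilon$ and applying Theorem 2.1 gives our main result.

**THEOREM 2.2.** *Suppose that all bins have exchange order at most $p$ and that the single-bin subproblem has a polynomial-time $\beta$-approximation algorithm. Then a randomized polynomial-time algorithm finds an assignment of expected value at least*
$$\big(1-e^{-\beta}+(\beta/2p)^{Cp^2}\big)\,\mathrm{LP},$$
*where $C$ is an absolute constant.*

**Solving the single-bin subproblem.** We first bound the exchange order of the bins from the introduction.

*Matroids and budgets:* An intersection of $c$ matroids has exchange order at most $c$. Restrict each matroid to $S\cup S'$, and make the two copies of a common item parallel. Adding $d$ knapsack constraints to any family raises its exchange order by at most $d$.

*Graphs:* Suppose there is a bipartite multigraph of maximum degree $c$ between hosts and guests, all of whose stable sets are feasible. By König's theorem its edges split into $c$ matchings. Each matching defines a partition matroid, which allows at most one end of each of its edges. So the exchange order is at most $c$. This applies in two cases.

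- For $b$-matchings, pair as many host edges with guest edges as possible at each vertex. This gives $c=2$.
- For stable sets of a graph with no induced $K_{1,c+1}$, join adjacent hosts and guests.

Weighted $b$-matching, intersection of two matroids, and stable set in claw-free graphs are solvable exactly [12]. Matching and intersection of two matroids have approximation schemes under one budget [2]. A single matroid has an approximation scheme under any fixed number of budgets [11]. For fixed $p$, the gain in Theorem 2.2 is bounded below uniformly over $\beta\ge\frac12$. Choosing $\beta$ close enough to 1 yields the following.

**THEOREM 2.3.** *For every fixed $d$ there are $\epsilon_d>0$ and a randomized polynomial-time algorithm with expected ratio $1-\frac1e+\epsilon_d$ for instances of SAP in which the feasible sets of each bin are one of the following:*

- *the $b$-matchings of a graph, or the stable sets of a claw-free graph;*
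- *the matchings of a graph, or the common independent sets of two matroids, under at most one knapsack constraint;*
- *the independent sets of a matroid, under at most $d$ knapsack constraints.*

## 3 Exchange Algorithms

### 3.1 Sets with a Heavy Item

*Proof of Lemma 2.2.* The *top* of a nonempty set is its first item in the order $\prec$. Let $t_{ij}$ be the probability that $j$ is the top of $S_i$, and let $t_j=\sum_it_{ij}\le1$. Then $\mu=\sum_jw_jt_j$. Put $\eta=\mu^2/256$.

Each bin independently becomes a *leader* or a *follower*, with equal probability. Condition on these roles. Leaders take their first sets. Let $X$ be the set of their tops, and let
$$r_j=\Pr[j\in X]=1-\prod_{l\text{ leader}}(1-t_{lj}).$$
A follower whose first set has top $j$ takes that set with probability $\frac12+\eta(r_j-\mathbf 1[j\in X])$, and otherwise takes its second set. An empty first set is taken with probability $\frac12$.

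Fix an item $z$ and put $\hat y=\max_iy_{iz}$. We claim that
$$\Pr[z\text{ is uncovered}]\le e^{-Y_z}-\eta t_z^2/32+4\eta^2+3\hat y.\tag{3.1}$$
The right side exceeds 1 if $\hat y>\frac14$, so assume $\hat y\le\frac14$.

Let $g_{ij}$ be the probability that $S_i$ contains $z$ and has top $j$. Given the leaders' sets, the followers act independently. Their probabilities of taking $z$ sum to $Y'+\xi$, where $Y'=\sum_{i\text{ follower}}y_{iz}$ and
$$\xi=\eta\sum_j(r_j-\mathbf 1[j\in X])\sum_{i\text{ follower}}(g_{ij}-t_{ij}y_{iz}).$$
Here $|\xi|\le2\eta$. Let $E$ be the event that no leader takes $z$, and let $\kappa=\Pr[E]e^{-Y'}$. Then $\frac14\le\kappa\le e^{-Y_z}$, and $z$ is uncovered with probability at most $\kappa(1-\mathbf E[\xi\mid E]+4\eta^2)$.

Conditioning on $E$ keeps the leaders independent and changes $t_{lj}$ by $(t_{lj}y_{lz}-g_{lj})/(1-y_{lz})$. Hence $u_j=r_j-\Pr[j\in X\mid E]$ satisfies $u_j\ge-2\hat y$ and $\sum_j|u_j|\le3$.

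Split $t_z=t'+t''$ into the contributions of leaders and of followers. Then $u_z=r_z\ge t'/2$. Using $g_{iz}=t_{iz}$, $\sum_{i,j}g_{ij}\le1$ and $\sum_it_{ij}y_{iz}\le\hat y$, we obtain
$$\mathbf E[\xi\mid E]\ge\eta\,(t't''/2-5\hat y).$$
Averaged over the roles, $t't''$ has mean $\frac14(t_z^2-\sum_it_{iz}^2)\ge\frac14(t_z^2-\hat y)$. This proves (3.1).

Multiply (3.1) by $w_z$ and sum over $z$. We have $\sum_zw_zt_z^2\ge\mu^2$. Also $\hat y\le\sqrt{Q_z}$ and $\sum_zw_z\sqrt{Q_z}\le\sqrt Q$. Finally, $\eta\mu^2/32-4\eta^2=2^{-14}\mu^4$. ∎

### 3.2 A Single Constraint

Fix $S,S'$ and one of the constraints on $S\sqcup S'$. Let $D$ be a set of items and $G$ a set of guests. We write $S\setminus D$ for the hosts whose items are not in $D$. A guest $j$ *fits after deleting* $D$ if

- for a matroid, $j$ is not spanned by $(S\setminus D)\cup\{j'\in G:j'\prec j\}$;
- for a knapsack, $s(S\setminus D)+s(G\setminus\{j\})+s_j\le1$.

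Enlarging $D$ can only help $j$ to fit. Whether $j$ fits does not depend on whether $j\in G$.

For a matroid, give every element size 1. In both cases, let $K(j)$ be the set of hosts $b$ that are *cheap* for $j$, meaning that $2p\,w_bs_j<w_js_b$.

**LEMMA 3.1.** *Let $A\subseteq G$.*

*(a) If every $j\in A$ fits after deleting $D$, then $(S\setminus D)\cup A$ satisfies the constraint.*

*(b) If every $j\in A$ fits after deleting $D\cup K(j)$, then $(S\setminus D)\cup A$ can be made to satisfy the constraint, in polynomial time, by evicting hosts of total weight at most $w(A)/2p+w^*(S)$.*

*Proof.* Part (a) is immediate.

For (b), consider first a matroid. Give host $b$ the key $w_b$ and guest $j$ the key $w_j/2p$. Run the greedy algorithm on $(S\setminus D)\cup A$ by non-increasing key, breaking ties in favor of hosts and then by $\prec$. By assumption, every guest is kept. The hosts are independent, so no prefix has more rejected hosts than guests. The rejected hosts can thus be charged to distinct earlier guests, and they weigh at most $w(A)/2p$.

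For a knapsack we may assume $s(A)>0$. Let $j$ minimize $w_j/s_j$ among the guests of $A$ with positive size. Evict hosts of $K(j)$ one at a time until the constraint holds. This happens eventually because $j$ fits. All evicted hosts but the last have total size below $s(A)$. Their weight is therefore at most $s(A)w_j/(2ps_j)\le w(A)/2p$. ∎

The next lemma says that most guests fit almost as often as a host is deleted. The deletions may be correlated arbitrarily.

**LEMMA 3.2.** *Let $\pi\ge0$, $0<\delta\le1$ and $B\subseteq S$. Let $G$ contain each guest independently with probability $q\le\delta/8$. Let $D$ be a random set, independent of $G$, with $\Pr[b\notin D]\le\pi$ for $b\in S\setminus B$ and $\Pr[b\notin D]\le\pi+\delta$ for $b\in B$. Call a guest $j$ exceptional if, with probability at least $\pi+3\delta/4$, it does not fit after deleting $D\cup(B\cap K(j))$. Then the exceptional guests weigh at most*
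$$4p\,w(B)+\frac{2q}\delta w(S')+\frac{16}\delta w^*(S').$$

*Proof.* Consider first a matroid, and fix $\tau>0$. Let $S'_\tau$ be the set of guests of weight at least $\tau$, and let $J$ be the exceptional ones among them. Obtain $S_\tau$ from $S$ by removing the hosts of $B$ with weight below $\tau/2p$.

Extend $J$ to a basis of $J\cup S_\tau$. This gives $T\subseteq S_\tau$ with $|T|\le|J|$ such that $J\cup(S_\tau\setminus T)$ is independent. The guests of $J$ that do not fit are spanned by
$$(S_\tau\setminus T)\cup(T\setminus D)\cup(G\cap S'_\tau),$$
so there are at most $|T\setminus D|+|G\cap S'_\tau|$ of them. Taking expectations,
$$(\pi+3\delta/4)|J|\le\pi|J|+\delta|B\cap S_\tau|+q|S'_\tau|.$$
Integration over $\tau$ bounds the exceptional weight by $\frac{8p}3w(B)+\frac{4q}{3\delta}w(S')$.

Now consider a knapsack. The guests with $w_j<4p\,w(B)s_j$ weigh at most $4p\,w(B)$. Those with $s_j>\delta/16$ weigh at most $16w^*(S')/\delta$. We show that no other guest $j$ is exceptional.

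Each $b\in B\setminus K(j)$ has $s_b\le w_b/(2w(B))$, so $s(B\setminus K(j))\le\frac12$. The undeleted hosts and $G\setminus\{j\}$ therefore have expected total size at most $\pi+\delta/2+q$. Let $P$ be the probability that $j$ does not fit. Markov's inequality gives $P(1-\delta/16)\le\pi+5\delta/8$, and so $P<\pi+3\delta/4$. ∎

### 3.3 The Two-Pass Algorithm

We now prove Lemma 2.3. Assign the bins independently and uniformly to $N$ classes:

- one class $R$ of *collectors*;
- classes $M_1,\dots,M_p$ of *relays*;
- classes $F_{kt}$, for $1\le k,t\le p$, of *anchors*.

Each bin is also *active* with probability $\frac12$, independently of everything else. For a set $F$ of bins, define
$$y_j(F)=\sum_{i\in F}y_{ij},\qquad L(F)=\{j:y_j(F)<\lambda-\zeta\},\qquad V(F)=\bigcup_{i\in F\text{ active}}S_i .$$
Put $V_k=\bigcup_tV(F_{kt})$ and $V=\bigcup_kV_k$. An item $j$ is *regular* if $Q_j\le\zeta^2$ and $|y_j(F)-\lambda|\le\zeta$ for each of the $N$ classes $F$. Let $I$ be the set of irregular items. Then $L(F)\subseteq I$ for every class $F$.

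Each relay or collector $i$ constructs the $p$ constraints on $S_i\sqcup S'_i$. For constraint $t$ it draws an independent set $G_{it}$ of guests, which plays the role of $G$ in Section 3.2. Guests enter this set independently, with probability $\alpha^2$ for a relay and $a\alpha$ for a collector.

**Two-Pass Algorithm.**

1. Every anchor keeps its first set.
2. Let $D_1=V\cup I\cup\bigcup_{l\in R}S_l$. Relay $h$ accepts each guest of $\bigcap_tG_{ht}$ that fits in all $p$ constraints after deleting $D_1$. Let $A_h$ be the accepted guests, and set $T_h=(S_h\setminus D_1)\cup A_h$.
3. Let $D_2=V\cup I\cup\bigcup_{h\text{ relay}}A_h$. Collector $l$ accepts each guest $j\in\bigcap_kG_{lk}$ such that
   - (a) $j$ lies in no first set, and in no other collector's second set;
   - (b) in each constraint, $j$ fits after deleting $D_2$ and the hosts cheap for $j$ in that constraint.
4. Let $A_l$ be the guests accepted by collector $l$. Obtain $T_l$ from $(S_l\setminus D_2)\cup A_l$ by making the evictions of Lemma 3.1(b) for all $p$ constraints.

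By Lemma 3.1, all sets $T_i$ are feasible.

A regular item of $\bigcup_iS_i$ stays covered unless it is evicted in Step 4. This is clear if an anchor drew it. Otherwise, a collector that drew it drops it only if a relay has accepted it. If only relays drew it, they keep it. The sets $A_l$ of the collectors are disjoint and consist of new items. Hence
$$\mathbf E\,w\Big(\bigcup_iT_i\Big)\ge\Phi-\mathbf E\,w(I)-p\mu+\frac12\,\mathbf E\sum_{l\in R}w(A_l).\tag{3.2}$$

For each class $F$ we have $\mathbf E|y_j(F)-\lambda|\le\sqrt{Q_j}+\beta-Y_j$. By Markov's inequality,
$$\mathbf E\,w(I)\le(N+1)(\sqrt Q+\Delta)/\zeta\le\gamma/4.$$
Also $p\mu\le\gamma/4$. It remains to show that the collectors accept expected weight at least $2\gamma$. We will use, for any fixed set $F$ of bins,
$$e^{-y_j(F)/2}-Q_j\ \le\ \Pr[j\notin V(F)]=\prod_{i\in F}\Big(1-\frac{y_{ij}}2\Big)\ \le\ e^{-y_j(F)/2}.\tag{3.3}$$

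**The first pass.** Fix the classes, a relay $h\in M_k$, its two sets, a guest $j$, and a constraint $t$. For a set $F$ of bins other than $h$ and a set $X$ of items, let
$$\varphi(F,X)=\Pr\big[\,j\notin V(F),\text{ and }j\text{ fits in constraint }t\text{ after deleting }V(F)\cup L(F)\cup X\,\big].$$
The probability is over $G_{ht}$ and over the first sets and activity of the bins in $F$.

For a bin $l\ne h$ and a set $X\in\mathcal I_l$ containing $j$, call $(l,X)$ *useless* if $\varphi(F_{kt}\setminus\{l\},X)<\alpha$. Let $u_l\le y_{lj}$ be the total probability $x_l(X)$ of the sets $X$ with $(l,X)$ useless. These notions depend on $h,S_h,S'_h,j$ and $t$.

**LEMMA 3.3.** *For all $k$ and $t$,*
$$\mathbf E\sum_{h\in M_k}\sum_{j\in S'_h}w_j\sum_{l\in R}u_l\le35\alpha.$$

*Proof.* The number $u_l$ does not depend on the class of $l$, and $l$ is as likely to join $R$ as to join $F=F_{kt}$. We may therefore replace $R$ by $F$ in the statement. Put $u=\sum_{l\in F}u_l\le1$.

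Fix the classes, $h$, $S_h$ and $S'_h$. Apply Lemma 3.2 with
$$B=\emptyset,\quad D=V(F)\cup L(F),\quad \pi=e^{-(\lambda-\zeta)/2},\quad \delta=\alpha,\quad q=\alpha^2.$$
Over all relays in $M_k$, the exceptional guests have expected weight at most $2\alpha+16\mu/\alpha\le18\alpha$. The irregular guests have expected weight at most $\mathbf E\,w(I)\le\alpha$. So it suffices to show $u\le16\alpha$ for a regular guest $j$ that is not exceptional. We may assume $u>\alpha$.

Let $\mathrm{Fit}$ be the event that $j$ fits after deleting $D$. Let $E_0$ be the event $j\notin V(F)$, and put $\pi_j=\Pr[E_0]\ge\frac12$. Since $j$ is regular and not exceptional, (3.3) gives
$$\Pr[\text{not }\mathrm{Fit}]\le\pi+\alpha\le\pi_j+2\zeta+\alpha.\tag{3.4}$$

Let $E_1$ be the event that exactly one active bin $l\in F$ has $j\in S_l$, and that $(l,S_l)$ is useless. Then $\Pr[E_1]\ge\pi_ju/2\ge u/4$. Since $L(F)\subseteq L(F\setminus\{l\})$, the definition of a useless pair gives $\Pr[E_1\cap\mathrm{Fit}]\le\alpha u/2\le\alpha/2$.

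Next we bound $\Pr[E_0\cap\mathrm{Fit}]$. If $l$ is inactive, then $V(F)=V(F\setminus\{l\})$, and deleting a further set $X$ can only help $j$ to fit. Thus, whenever $u_l>0$,
$$\Pr[E_0\cap\mathrm{Fit}\cap\{l\text{ inactive}\}]\le\alpha/2.$$
Let $Z$ be the sum of $u_l$ over the inactive bins of $F$. The last inequality gives $\mathbf E[Z\,\mathbf 1_{E_0\cap\mathrm{Fit}}]\le\alpha u/2$. On the other hand, $\mathbf E|Z-u/2|\le\frac12\sqrt{Q_j}\le\zeta/2$. Hence $\Pr[E_0\cap\mathrm{Fit}]\le\alpha+\zeta/u\le2\alpha$.

The events $E_0$ and $E_1$ are disjoint, so $\Pr[\text{not }\mathrm{Fit}]\ge\pi_j+u/4-5\alpha/2$. Comparing with (3.4) gives $u\le16\alpha$. ∎

Let $\Omega$ consist of the classes and the first sets of all relays and collectors. For a collector $l$, an index $k$ and an item $b\in S_l$, put
$$\nu_{lk}(b)=\sum_{h\in M_k}\Pr\big[\,b\in S'_h,\text{ and }(l,S_l)\text{ is useless for guest }b\text{ of }h\text{ in some constraint}\mid\Omega\,\big].$$
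Let $B_{lk}=\{b\in S_l:\nu_{lk}(b)>\lambda/4\}$. Summing Lemma 3.3 over $t$ gives
$$\mathbf E\sum_{l\in R}w(B_{lk})\le140\,p\,\alpha/\lambda.\tag{3.5}$$

Let $A_{lk}$ be the set of items $j$ for which some relay $h\in M_k$ has the following property: for every $t$, we have $j\in G_{ht}$, and $j$ fits in constraint $t$ of $h$ after deleting $V(F_{kt})\cup L(F_{kt})\cup S_l$. These deleted sets are contained in $D_1$, so every item of $A_{lk}$ is accepted by a relay.

**LEMMA 3.4.** *If $b\in S_l\setminus B_{lk}$ is regular, then $\Pr[b\in A_{lk}\setminus V_k\mid\Omega]\ge a$.*

*Proof.* Consider the pairs $(h,S'_h)$ with $h\in M_k$ and $b\in S'_h$ for which $(l,S_l)$ is useless in no constraint. Their probabilities sum to at least $\lambda-\zeta-\lambda/4\ge\lambda/2$.

Fix such a pair. For each $t$, the following holds with probability at least $\alpha^2\cdot\alpha$: the item $b$ lies in $G_{ht}$, is outside $V(F_{kt})$, and fits as required in the definition of $A_{lk}$. These $p$ events are independent, because they involve different classes of anchors and different sets $G_{ht}$.

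Independently, with probability at least $1-\lambda-\zeta\ge\frac12$, no other relay in $M_k$ has $b$ in its second set. With this extra condition, the events for different pairs are disjoint. Their total probability is at least $\frac\lambda2\cdot\alpha^{3p}\cdot\frac12=a$. ∎

**The second pass.** Fix $\Omega$, a collector $l$ and its second set. The sets
$$D_{lk}=V_k\cup I\cup A_{lk}\subseteq D_2,\qquad k=1,\dots,p,$$
depend on disjoint groups of the remaining random choices.

Put $\pi_0=e^{-p(\lambda-\zeta)/2}$. By (3.3), each host avoids $D_{lk}$ with probability at most $\pi_0$. By Lemma 3.4, a host outside $B_{lk}$ does so with probability at most $\pi_0-a$. Apply Lemma 3.2 to constraint $k$ of the collector, with
$$B=B_{lk},\quad D=D_{lk},\quad \pi=\pi_0-a,\quad \delta=a,\quad q=a\alpha.$$

Call a guest of $l$ *eligible* if it is regular, is exceptional for no $k$, and lies in no first set of a relay or collector. For an eligible guest $j$ and each $k$, the probability that $j$ does not fit is at most $\pi_0-a/4$. By (3.3), $\Pr[j\notin V_k]\ge\pi_0-2p\zeta=\pi_0-a/8$. Therefore $j$ both avoids $V_k$ and fits with probability at least $a/8$.

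By independence over $k$, with probability at least $(a^2\alpha/8)^p$ the guest $j$ lies in every $G_{lk}$, avoids $V$, and passes all these tests. It then satisfies Step 3(b).

This event does not involve the first sets of inactive anchors or the second sets of other collectors. The former all miss $j$ with probability at least
$$\prod_i(1-y_{ij})\ge e^{-1}-Q_j\ge\tfrac14,\tag{3.6}$$
and the latter all miss $j$ with probability at least $1-\lambda-\zeta\ge\frac12$. So an eligible guest is accepted with probability at least $\frac18(a^2\alpha/8)^p$.

It remains to count the eligible guests. By (3.6), the regular guests of collectors that lie in no first set of a relay or collector have expected total weight at least
$$\tfrac14(\lambda-\zeta)\big(1-\mathbf E\,w(I)\big)\ge\lambda/8.$$
By Lemma 3.2 and (3.5), the guests of collectors that are exceptional for some $k$ have expected total weight at most
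$$p\Big(4p\cdot\frac{140\,p\,\alpha}\lambda+2\alpha+\frac{16\mu}a\Big)\le\frac{560\,p^3\alpha}\lambda+18p\alpha\le\frac\lambda{16}.$$
Consequently
$$\mathbf E\sum_{l\in R}w(A_l)\ge\frac\lambda{16}\cdot\frac18\Big(\frac{a^2\alpha}8\Big)^p=2\gamma .$$
Together with (3.2), this proves Lemma 2.3. ∎

## 4 A Limit on the Gain

For $\beta=1$, the gain in Theorem 2.2 must tend to zero as $p$ grows. The standard gap example for the configuration LP shows this.

Take $n$ bins, the item set $[n]^n$, and unit values. Bin $i$ accepts any set of items that agree in coordinate $i$. Giving probability $1/n$ to each maximal feasible set shows $\mathrm{LP}=n^n$. Every assignment has value at most $(1-(1-\frac1n)^n)n^n$. Joining every host to every guest shows that the exchange order is at most $n^{n-1}$.

The correct dependence of the gain on $p$ remains open, as does the best ratio for matching bins.
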